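# A Short Proof of Fast Infeasibility Detection for a Penalty-SQP Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of a theorem of Byrd, Curtis and Nocedal on the local convergence of a penalty sequential quadratic programming method to an infeasible stationary point. As in their analysis, the point satisfies regularity, strict complementarity and second-order sufficiency, and the method takes unit steps to the nearest local solution of its subproblem. For twice continuously differentiable functions, convergence is superlinear if the penalty parameter is of smaller order than the error. It is quadratic if the parameter is at most a constant times the squared error and one Hessian satisfies a Lipschitz condition at the limit point. The original proof uses such a Lipschitz condition without assuming it, and we show by example that it cannot be omitted. Both rates are read off from one linear system for the new error.

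## 1 Introduction

An optimization algorithm applied to an infeasible problem should converge quickly to a point where the constraint violation is locally minimal. Byrd, Curtis and Nocedal [4, Theorem 3.6] showed that a penalty sequential quadratic programming (SQP) method does so near a nondegenerate point of this kind, provided that its penalty parameter $\rho$ decreases fast enough. The purpose of this paper is to give a simpler proof of their theorem.

The proof in [4] passes through the solutions $z^\rho$ of a family of penalty problems. It constructs the path $\rho\mapsto z^\rho$ by the implicit function theorem, identifies the active set along the path, and bounds the derivative of the path. It then identifies the active set of the subproblem, applies the convergence theorem for Newton's method at $z^\rho$ uniformly in $\rho$, and combines the estimates. Rapid infeasibility detection was later obtained for a two-phase SQP method by Burke, Curtis and Wang [2], and for an interior-point method by Dai, Liu and Sun [5], whose analysis also measures errors from a solution that depends on $\rho$.

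General theory offers another route. For $\rho=0$ the iteration is Newton's method for a convex-composite function, studied by Womersley [14] and by Burke and Engle [3]. Perturbations of such iterations are treated in the theory of Newton methods for generalized equations [1, 9, 11]. This route requires a stability result for the optimality system, followed by a convergence theorem. The recent elementary analysis of SQP in [12] likewise rests on a sensitivity theorem for parametric programs.

The proof given here needs no solution path, no implicit function or stability theorem, and no convergence theorem for Newton's method. We write the equations of the subproblem with the *new error* as the unknown. Their matrix has a bounded inverse, and their right-hand side is a Taylor remainder plus a term of order $\rho$. The resulting bound both identifies the active set and gives the rate.

The ingredients are classical. Solving for the new error is the textbook argument for Newton's method [8], and regarding an extra term as a residual is the idea behind inexact Newton methods [7]. Fixing an active set and checking signs afterwards is done in [4, Lemma 3.4]; see also Robinson [13]. Our observation is that the linear system in that lemma, once centered at the limit point, already yields the theorem.

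We consider the nonlinear program

$$
\min_{x\in\mathbb R^n}\ f(x)\quad\text{s.t.}\quad g_i(x)\ge 0,\quad i\in\mathcal I=\{1,\dots,t\}, \tag{1.1}
$$

and its infeasibility measure

$$
v(x)=\sum_{i\in\mathcal I}\max\{-g_i(x),0\}. \tag{1.2}
$$

A stationary point $\hat x$ of $v$ with $v(\hat x)>0$ is called an *infeasible stationary point*.

One correction to the statement in [4] is unavoidable. The functions are assumed there to be twice continuously differentiable, but the proof of [4, Lemma 3.5] uses Lipschitz continuity of second derivatives. Without some such condition the quadratic rate is false. We prove the superlinear rate under the assumptions as stated in [4], and the quadratic rate under an additional condition that is weaker than the one used in that proof. All references to [4] concern the version of October 16, 2008.

Section 2 describes the iteration. Section 3 proves the theorem, and then discusses the choice of subproblem solution and the Lipschitz condition. We use the Euclidean norm, since the rates in question do not depend on the norm.

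## 2 The Penalty-SQP Iteration

The method is an S$\ell_1$QP method in the sense of Fletcher [10], applied to the penalty function $\rho f+v$. Let $\nabla g(x)$ be the matrix with columns $\nabla g_i(x)$. Given a primal-dual point $z=(x,\lambda)$ and $\rho\ge0$, set

$$
W=\rho\nabla^2f(x)-\sum_{i\in\mathcal I}\lambda_i\nabla^2g_i(x),\qquad u(d)=g(x)+\nabla g(x)^Td. \tag{2.1}
$$

The subproblem at $(z,\rho)$ is

$$
\min_{d\in\mathbb R^n}\ q(d)=\rho\nabla f(x)^Td+\tfrac12d^TWd+\sum_{i\in\mathcal I}\max\{-u_i(d),0\}. \tag{2.2}
$$

It becomes a quadratic program when the $i$th maximum is replaced by a variable $s_i$ subject to $u_i(d)+s_i\ge0$ and $s_i\ge0$. The multipliers of these two constraints sum to one, so we write them as $\mu_i$ and $1-\mu_i$. Complementarity then forces $s_i=\max\{-u_i(d),0\}$, and the KKT conditions reduce to

$$
\rho\nabla f(x)+Wd=\nabla g(x)\mu, \tag{2.3a}
$$

$$
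0\le\mu_i\le1,\qquad \mu_i=1\ \text{ if } u_i(d)<0,\qquad \mu_i=0\ \text{ if } u_i(d)>0,\qquad i\in\mathcal I. \tag{2.3b}
$$

We call a solution $(d,\mu)$ of (2.3) a *KKT pair*.

Since $W$ may be indefinite, there may be several KKT pairs. Near an infeasible stationary point $\hat x$, the analysis in [4] concerns the solution whose active, violated and strictly satisfied constraints are those of $\hat x$; see [4, Section 3.2]. Accordingly, we call a KKT pair *matching* if

$$
\operatorname{sign}u_i(d)=\operatorname{sign}g_i(\hat x)\quad\text{for all } i\in\mathcal I,
$$

where $\operatorname{sign}0=0$. That analysis also assumes unit steplengths, so the iteration to be studied is the following.

**Algorithm I: Local Penalty-SQP Iteration**

At the iterate $z_k=(x_k,\lambda_k)$:

1. Choose a penalty parameter $\rho_k\ge0$.
2. Compute a matching KKT pair $(d,\mu)$ of the subproblem at $(z_k,\rho_k)$.
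3. Set $z_{k+1}=(x_k+d,\mu)$.

Step 2 does not require knowledge of $\hat x$. We verify in Section 3.1 that, locally and under the assumptions below, it amounts to taking the local minimizer of $q$ of least norm.

## 3 Local Convergence to Infeasible Stationary Points

In this section we bound the error after one step of Algorithm I and deduce the theorem by induction. For a fixed pair $\hat z=(\hat x,\hat\lambda)$, define

$$
\mathcal A=\{i\in\mathcal I: g_i(\hat x)=0\},\qquad \ell(x)=-\hat\lambda^Tg(x),
$$

and let $A(x)$ be the matrix with columns $\nabla g_i(x)$, $i\in\mathcal A$. A subscript $\mathcal A$ selects the corresponding components of a vector. The set $\mathcal A$ may be empty. In this notation, Assumptions 3.2 of [4] read as follows.

**Assumptions 3.1** *The point $\hat x$ is an infeasible stationary point with multiplier $\hat\lambda$. That is, $v(\hat x)>0$, $\nabla\ell(\hat x)=0$, $\hat\lambda_i=1$ if $g_i(\hat x)<0$, and $\hat\lambda_i=0$ if $g_i(\hat x)>0$. In addition:*

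*(a) (Smoothness) $f$ and $g$ are of class $C^2$ near $\hat x$.*

*(b) (Regularity) The columns of $A(\hat x)$ are linearly independent.*

*(c) (Strict Complementarity) $0<\hat\lambda_i<1$ for $i\in\mathcal A$.*

*(d) (Second-Order Sufficiency) $p^T\nabla^2\ell(\hat x)p>0$ whenever $p\ne0$ and $A(\hat x)^Tp=0$.*

To treat both rates together, we define, for small $r\ge0$,

$$
\omega(r)=\max_{\|x-\hat x\|\le r}\|\nabla^2\ell(x)-\nabla^2\ell(\hat x)\|.
$$

By (a), $\omega(r)\to0$ as $r\to0$. For the quadratic rate only, we require

$$
\omega(r)=O(r). \tag{3.1}
$$

This holds, for example, if the Hessians of the constraints are Lipschitz continuous near $\hat x$.

**Lemma 3.2** *Under Assumptions 3.1 there is a constant $C$ with the following property. For all $(z,\rho)$ sufficiently close to $(\hat z,0)$, the subproblem has exactly one matching KKT pair $(d,\mu)$, and $z_+=(x+d,\mu)$ satisfies*

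$$
\|z_+-\hat z\|\le C\big(\rho+\epsilon^2+\epsilon\,\omega(\epsilon)\big),\qquad\text{where }\ \epsilon=\|z-\hat z\|. \tag{3.2}
$$

**Proof.** Write $e=x-\hat x$ and $A=A(x)$. A matching KKT pair must satisfy (2.3a), $u_{\mathcal A}(d)=0$, and $\mu_i=\hat\lambda_i$ for $i\notin\mathcal A$. Fix these components of $\mu$, and take as unknowns the remaining components of $z_+-\hat z$, namely

$$
p=e+d,\qquad w=(\mu-\hat\lambda)_{\mathcal A}.
$$

Since $\nabla g(x)\mu=Aw-\nabla\ell(x)$, the equations (2.3a) and $u_{\mathcal A}(d)=0$ are equivalent to

$$
\begin{bmatrix}W&-A\\A^T&0\end{bmatrix}
\begin{bmatrix}p\\w\end{bmatrix}
=
\begin{bmatrix}We-\nabla\ell(x)-\rho\nabla f(x)\\A^Te-g_{\mathcal A}(x)\end{bmatrix}. \tag{3.3}
$$

At $(z,\rho)=(\hat z,0)$, where $W=\nabla^2\ell(\hat x)$, the matrix is nonsingular. Indeed, a null vector satisfies $A^Tp=0$ and $p^TWp=p^TAw=0$, so $p=0$ by (d), and then $w=0$ by (b). By continuity, the matrix has a uniformly bounded inverse near $(\hat z,0)$.

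For the right-hand side, (2.1) gives $W=\nabla^2\ell(x)+O(\rho+\epsilon)$. Since $g_{\mathcal A}(\hat x)=0$ and $\nabla\ell(\hat x)=0$, Taylor's theorem gives $A^Te-g_{\mathcal A}(x)=O(\epsilon^2)$ and

$$
\|\nabla^2\ell(x)e-\nabla\ell(x)\|=\Big\|\int_0^1\big[\nabla^2\ell(x)-\nabla^2\ell(\hat x+\tau e)\big]e\,d\tau\Big\|\le2\epsilon\,\omega(\epsilon).
$$

Hence (3.3) has a unique solution, and this solution satisfies (3.2).

It remains to check that the solution is a matching KKT pair. As $(z,\rho)\to(\hat z,0)$, the bound (3.2) gives $d\to0$ and $\mu\to\hat\lambda$, and so $u(d)\to g(\hat x)$. Thus, near $(\hat z,0)$, each $u_i(d)$ with $i\notin\mathcal A$ has the sign of $g_i(\hat x)$, while $\mu_i=\hat\lambda_i$. For $i\in\mathcal A$ we have $u_i(d)=0$, and $0<\mu_i<1$ by (c). So (2.3b) holds and the pair is matching. □

We can now prove the theorem of Byrd, Curtis and Nocedal. Write $\epsilon_k=\|z_k-\hat z\|$, and consider the condition

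$$
\rho_k\le\big(\theta_k+\eta(\epsilon_k)\big)\,\epsilon_k\quad\text{for all large }k, \tag{3.4}
$$

where $\theta_k$ and $\eta$ are nonnegative, $\theta_k\to0$, and $\eta(r)\to\eta(0)=0$ as $r\to0$. This covers the hypothesis $\rho_k=o(\epsilon_k)$, whether it is read as $k\to\infty$ or as $\epsilon_k\to0$. The hypothesis $\rho_k=O(\epsilon_k^2)$ is the case $\theta_k=0$, $\eta(r)=cr$.

**Theorem 3.3** *Suppose that Assumptions 3.1 hold and that the penalty parameters are chosen to satisfy (3.4). Then there are $\delta>0$ and $\bar k$ such that, if $\epsilon_j\le\delta$ for some $j\ge\bar k$, Algorithm I is well defined from $z_j$ on and $z_k\to\hat z$ superlinearly. If, moreover, $\rho_k=O(\epsilon_k^2)$ and (3.1) holds, then the convergence is quadratic.*

**Proof.** Take $\bar k$ large and $\delta$ small. Whenever $k\ge\bar k$ and $\epsilon_k\le\delta$, condition (3.4) places $(z_k,\rho_k)$ in the neighborhood of Lemma 3.2. Then $z_{k+1}$ is defined and

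$$
\epsilon_{k+1}\le C\big(\theta_k+\eta(\epsilon_k)+\epsilon_k+\omega(\epsilon_k)\big)\,\epsilon_k\le\tfrac12\epsilon_k .
$$

By induction this holds for all $k\ge j$, so $\epsilon_k\to0$. The factor in parentheses then tends to zero, which is superlinear convergence. If $\rho_k=O(\epsilon_k^2)$ and (3.1) holds, then (3.2) gives $\epsilon_{k+1}=O(\epsilon_k^2)$. □

The index $\bar k$ only makes explicit that an asymptotic condition on $\rho_k$ must have taken effect. If $\rho_k\le c\,\epsilon_k^2$ for all $k$, one may take $\bar k=0$.

### 3.1 The Choice of Subproblem Solution

The convergence proof used only the KKT conditions of the subproblem. We now confirm that the step is a local minimizer, as stated in [4, Lemma 3.4]. We also show that it is the nearest one, as remarked without proof in [4, Section 3.2].

**Lemma 3.4** *Under Assumptions 3.1, let $(z,\rho)$ be sufficiently close to $(\hat z,0)$ and let $(d,\mu)$ be the matching KKT pair. Then $d$ is a strict local minimizer of $q$, and every other KKT pair $(d',\mu')$ has $\|d'\|>\|d\|$.*

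**Proof.** At $(\hat z,0)$, the matrix $W+\sigma AA^T$ is positive definite for some $\sigma>0$. This is a standard fact [6]: otherwise there are unit vectors $y_m$ with $y_m^TWy_m+m\|A^Ty_m\|^2\le0$ for $m=1,2,\dots$, and any limit point of them contradicts (d). By continuity, the same $\sigma$ works near $(\hat z,0)$.

Fix such a $(z,\rho)$, let $y\ne0$ be small, and put $a_i=\nabla g_i(x)^Ty$. For $i\notin\mathcal A$ the sign of $u_i(d+y)$ is that of $u_i(d)$, so (2.3) gives

$$
q(d+y)-q(d)=\tfrac12y^TWy+\sum_{i\in\mathcal A}\big(\mu_ia_i+\max\{-a_i,0\}\big).
$$

The $i$th summand is at least $\min\{\mu_i,1-\mu_i\}|a_i|$, which is at least $\tfrac12\sigma a_i^2$ for small $y$. Hence $q(d+y)-q(d)\ge\tfrac12y^T(W+\sigma AA^T)y>0$.

Now let $(d',\mu')$ be any KKT pair with $\|d'\|\le\|d\|$. The following limits are taken as $(z,\rho)\to(\hat z,0)$ and are uniform over such pairs. Since $d'\to0$, for $i\notin\mathcal A$ the sign of $u_i(d')$ is eventually that of $g_i(\hat x)$, and so $\mu_i'=\hat\lambda_i$. Then (2.3a) reads

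$$
A(\mu'-\hat\lambda)_{\mathcal A}=\rho\nabla f(x)+Wd'+\nabla\ell(x)\to0,
$$

and (b) gives $\mu'\to\hat\lambda$. Thus eventually $0<\mu_i'<1$ for $i\in\mathcal A$, and (2.3b) forces $u_{\mathcal A}(d')=0$. The pair is therefore matching, and equals $(d,\mu)$ by Lemma 3.2. □

### 3.2 The Lipschitz Condition on the Hessian

The proof of [4, Lemma 3.5] uses Lipschitz continuity, uniformly in $\rho$, of a Jacobian whose upper left block at $\lambda=\hat\lambda$ and $\rho=0$ is $\nabla^2\ell(x)$. That property implies (3.1). The following example shows that Assumptions 3.1 alone do not give a quadratic rate.

Let $n=t=1$ and

$$
f(x)=0,\qquad g(x)=-1-\tfrac12x^2-\tfrac25|x|^{5/2}.
$$

Assumptions 3.1 hold at $\hat z=(0,1)$, with $\mathcal A=\emptyset$, $\ell=-g$ and $\ell''(x)=1+\tfrac32|x|^{1/2}$. Start from $(x_0,1)$ with $x_0>0$ small, and take $\rho_k=\epsilon_k^2$. Then $\lambda_k=1$ for all $k$, and each subproblem is strictly convex, so its solution is unique. System (3.3) gives

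$$
x_{k+1}=x_k-\frac{\ell'(x_k)}{\ell''(x_k)}=\frac{x_k^{3/2}}{2+3x_k^{1/2}}.
$$

The iterates converge superlinearly, as Theorem 3.3 asserts, but $\epsilon_{k+1}/\epsilon_k^2\to\infty$.
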